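# Global Riemannian Acceleration from Gradient Directions and Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martínez-Rubio obtained globally accelerated methods for smooth geodesically convex (g-convex) functions on hyperbolic and spherical spaces, using gradients, function values and the constants of the problem. We show that it is enough to see the direction of the gradient and to compare points. Our method is given only a bound $R$ on the initial distance to a minimizer. For every modulus of smoothness $\omega$ simultaneously, its error after $N\ge\zeta$ iterations is
$$O\Big(R\sqrt{\zeta/N}\;\omega\big(R\sqrt\zeta/N^{3/2}\big)\Big),$$
where $\zeta=\max\{1,R\sqrt{|K|}\}$ and $K$ is the curvature. We prove that on the hyperbolic space this is optimal for every $\omega$, even among randomized methods that know $\omega$ and see all derivatives.

Two reductions complete the result. One gives accelerated linear convergence under strong g-convexity without knowing the smoothness or the strong convexity constant. The other removes gradients altogether, at a cost of $n+3$ comparisons per iteration in dimension $n$.

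## 1 Introduction

Nesterov's accelerated gradient descent [Nes83] has been extended to Riemannian manifolds in a long line of work. The first global method with the Euclidean dependence on the accuracy is due to Martínez-Rubio [Mar22]. His main theorem concerns $L$-smooth functions on spaces of constant curvature. It finds an $\varepsilon$-minimizer with $\widetilde O(\zeta^{3/2}\sqrt{L/\mu})$ queries under $\mu$-strong g-convexity, and with $\widetilde O(\zeta^{3/2}\delta^{-1/2}\sqrt{\zeta+LR^2/\varepsilon})$ queries under g-convexity. Here $\delta\le1$ accounts for positive curvature. Later papers lowered the power of $\zeta$ and allowed more manifolds.

These methods build their momentum from gradients weighted by their lengths, with weights tuned to $L$. They are therefore tied to one smoothness class and one scale of function values. They do not apply when points can only be ranked, or when the objective is seen through an unknown increasing transformation. We ask:

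*Is global Riemannian acceleration possible when only the level sets of the function, and their order, can be observed?*

It is, and in the hyperbolic space the worst-case rate is the same as with full derivative information. Our results are the following.

- *Universal acceleration from directions.* One algorithm, using one gradient direction and two comparisons per iteration, attains the rate in the abstract for all moduli at once (Theorem 2). It also applies to Hadamard manifolds of bounded curvature.
- *Optimality for every modulus.* We prove a matching lower bound on the hyperbolic space, for randomized algorithms (Theorem 3).
- *Reductions.* We treat the strongly g-convex case without knowing $L$, $\mu$ or $\varepsilon$ (Theorem 4). We also obtain acceleration from comparisons alone, with no logarithmic overhead in the g-convex case (Theorem 5).

**Structure of the paper.** Section 2 presents the algorithm and the lower bound, and Section 3 the reductions. The proofs are in Appendices A to C.

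**Basic geometric definitions.** We write $d$ for the distance, $\mathrm{Exp}$ and $\mathrm{Log}$ for the exponential map and its inverse, and $\bar B(x,r)$ for closed balls. Vectors are moved by parallel transport along minimizing geodesics. A function is g-convex if it is convex along geodesics. After rescaling the metric, $\mathcal M$ is a manifold of dimension $n\ge2$ of one of two kinds:

- a Hadamard manifold with sectional curvature in $[-1,0]$, such as the hyperbolic space $\mathbb H^n$;
- the unit sphere, in which case we assume $2R<\pi/2$.

**Notation.** The initial point is $x_0$. We set
$$\mathcal B=\bar B(x_0,2R),\qquad \zeta=\max\{1,R\},\qquad \rho=\min\{1,R\}=R/\zeta .$$
Our $\zeta$ is within a factor $2$ of the usual constant $R\coth R$. The ball $\mathcal B$ is g-convex, and $d(x_0,\cdot)$ is g-convex on it. We write $[a]_+=\max\{a,0\}$. The letters $C,c$ denote positive absolute constants that may change from line to line.

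**Definition 1 (Smoothness and oracles).** A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(s)/s$ is nonincreasing. A continuous g-convex function $f:\mathcal B\to\mathbb R$ is *$\omega$-smooth* if
$$0\le f(y)-f(x)-\langle g,\mathrm{Log}_x y\rangle\le d(x,y)\,\omega(d(x,y)) \tag{1}$$
for all $y\in\mathcal B$, all interior points $x$, and all subgradients $g$ at $x$. It is *$L$-smooth* if $\omega(s)=Ls/2$. It is *$\mu$-strongly g-convex* if the $0$ in (1) can be replaced by $\frac\mu2d(x,y)^2$, and then we put $\kappa=L/\mu$.

A *comparison* of $x$ and $y$ tells whether $f(x)<f(y)$. A *direction query* at $x$ returns $g/\|g\|$ for a subgradient $g$ at $x$, or any unit vector if $g=0$.

Both oracles are unchanged when $f$ is replaced by $\varphi\circ f$ with $\varphi'>0$. So our algorithms also minimize such a composition, which need not be g-convex, with the guarantees stated for $f$. We express rates through
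$$\mathcal E(\gamma)=R\gamma\,\omega(\rho\gamma^3),\qquad\text{which satisfies}\qquad \mathcal E(\gamma)\le\mathcal E(\lambda\gamma)\le\lambda^4\mathcal E(\gamma)\quad\text{for }\lambda\ge1. \tag{2}$$

**Comparison with related work.** After [Mar22], Kim and Yang [KY22] obtained acceleration under bounded curvature, assuming that the iterates stay in a given set. Criscitiello and Boumal [CB23] observed that a different step size lowers their geometric factor to $\sqrt\zeta$. Methods that guarantee bounded iterates appear in [MP23, MRCP23, Zho26], and higher-order methods in [Han26]. All of them use full derivatives. Table 1 lists the closest rates.

| Method | Oracle | g-convex | $\mu$-strongly g-convex |
|---|---|---|---|
| [Mar22] | gradients, values | $\widetilde O(\zeta^{3/2}\delta^{-1/2}\sqrt{\zeta+LR^2/\varepsilon})$ | $\widetilde O(\zeta^{3/2}\sqrt\kappa)$ |
| [MP23] | gradients, projections | $\widetilde O(\zeta\sqrt{\zeta+LR^2/\varepsilon})$ | $\widetilde O(\zeta\sqrt\kappa)$ |
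| [KY22, CB23], bounded iterates assumed | gradients | $\widetilde O(\sqrt{\zeta LR^2/\varepsilon})$ | $\widetilde O(\sqrt{\zeta\kappa})$ |
| **Theorems 2 and 4** | directions, comparisons | $O(\zeta+\sqrt{\zeta LR^2/\varepsilon})$ | $O(\sqrt{\zeta\kappa}+\sqrt\kappa\log\frac{\mu R^2}\varepsilon)$ |
| **Theorem 5, Remark 9** | comparisons | $O(n\zeta+n\sqrt{\zeta LR^2/\varepsilon})$ | $\widetilde O(n\sqrt{\zeta\kappa})$ |

*Table 1: Query complexity for $L$-smooth functions in constant curvature ([MP23] covers the hyperbolic case). The first three rows use the constants of the function. The last two do not.*

Lower bounds of order $\zeta$, up to logarithms, were found in [HM21, CB22], and additive bounds involving the accuracy in [CB23]. For Lipschitz functions and deterministic algorithms, Wu et al. [WZZ+26] and Criscitiello [Cri26] proved that the subgradient rate of [ZS16] is optimal on $\mathbb H^n$. Theorem 3 contains that rate as the case of a constant modulus. It uses a different construction, in a much larger dimension.

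In the Euclidean space, Nesterov's universal method [Nes15] adapts to Hölder smoothness using values and gradients. Normalized gradient methods adapt to it at unaccelerated rates [Ora23]. Optimization by comparisons is studied in [JNR12, SKM21, ZL24], with $\widetilde O(n/\varepsilon)$ bounds for smooth convex functions in the last two. An accelerated comparison method for strongly convex functions, based on line searches, is proposed in [LGK24]. We know of no earlier accelerated guarantee on a curved space in either of our oracle models.

We borrow several ideas. The analysis combines the serious and null steps of bundle methods (see [Lan15] for an accelerated one) with the perceptron potential [Nov62]. Keeping one sign per coordinate after a random rotation is the quantizer of [VBP+21]. Restarting with a guessed condition number is standard [Nes13]. The lower bound uses the chain of [NY83], local smoothing as in [DBW12, GN15], and random rotations as in [WS16].

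## 2 Algorithms

The algorithm keeps a point $y$ and a momentum vector $p$ of norm at most one. Below, $\Pi$ is the projection onto the unit ball of a tangent space.

> **Algorithm 1: Acceleration from directions**
>
> **Input:** center $x_0$, radius $R$. Set $y\leftarrow x_0$ and $\gamma_j=2^{-10-j}$.
>
> **For** epochs $J=0,1,2,\dots$: run Stage$(\gamma_0)$ $4^J$ times, then run Stage$(\gamma_1)$, …, Stage$(\gamma_J)$.
>
> **Stage$(\gamma)$:** Set $\ell=\rho\gamma^2$, $\eta=30\gamma$, $s=\eta\ell$ and $p\leftarrow0\in T_y\mathcal M$. Perform $\lceil2^{22}\zeta/\gamma^2\rceil$ iterations of the following steps.
>
> 1. Set $x\leftarrow\mathrm{Exp}_y(\ell p)$ and transport $p$ to $x$.
> 2. If $d(x_0,x)>3R/2-s$ (*boundary iteration*), set $h\leftarrow\nabla d(x_0,\cdot)(x)$ and $\theta\leftarrow1$.
> 3. Otherwise (*regular iteration*), query the direction $h$ at $x$ and set $\theta\leftarrow\eta/\max\{\eta,-\langle h,p\rangle\}$. Replace $y$ by the best of $y$, $x$ and $\mathrm{Exp}_x(-sh)$.
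> 4. Set $p\leftarrow\Pi(p-\gamma\theta h)$ and transport $p$ from $x$ to $y$.

Let $y_N$ be the point $y$ after $N$ iterations in total. The values $f(y_N)$ never increase. The points $y_N$ and all queries lie in $\bar B(x_0,3R/2)$.

**Theorem 2 (Universal acceleration).** *Let $f$ be g-convex and $\omega$-smooth, for any modulus $\omega$. For all $N\ge\zeta$ and $u\in\bar B(x_0,R)$,*
$$[f(y_N)-f(u)]_+\le C\,\mathcal E\big(\sqrt{\zeta/N}\big)+Ce^{-cN/\zeta}\,[f(x_0)-f(u)]_+ . \tag{3}$$
*If $f$ has a minimizer $x^*\in\bar B(x_0,R)$, then on the hyperbolic space and on the sphere*
$$f(y_N)-f(x^*)\le C\,\mathcal E\big(\sqrt{\zeta/N}\big). \tag{4}$$
*On the other Hadamard manifolds, (4) holds for $N\ge C\zeta\log(2\zeta)$.*

For $\omega(s)=Ls^\nu$ with $0\le\nu\le1$, the right side of (4) is
$$C\,\zeta^{(1+\nu)/2}\,LR^{1+\nu}\,N^{-(1+3\nu)/2}.$$
None of these rates can be improved on the hyperbolic space, even with a much stronger oracle.

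**Theorem 3 (Lower bound).** *Fix a modulus $\omega$, a radius $R>0$ and an integer $N\ge\zeta$, and let $n$ be sufficiently large. Consider a randomized algorithm that makes $N$ queries in $\mathcal B\subset\mathbb H^n$, receives the value and all derivatives at each of them, and outputs $\hat x\in\mathcal B$. There is a $C^\infty$, g-convex, $\omega$-smooth function $f$, with a minimizer $x^*\in\bar B(x_0,R)$, such that with probability at least $1/2$*
$$f(\hat x)-f(x^*)\ge c\,\mathcal E\big(\sqrt{\zeta/N}\big).$$

### 2.1 Proof sketch of Theorem 2

The vector $p$ estimates $U=\mathrm{Log}_x(u)/(3R)$. While the gap is of order $\Delta$, convexity gives $\|g\|\,\langle h,-U\rangle\gtrsim\Delta/R$. So a short gradient must have an informative direction. It follows that every regular iteration either decreases $f$ by about $\ell\Delta/R$, or produces an $h$ that separates $p$ from $U$.

The algorithm cannot tell which case occurred, since it sees neither lengths nor differences of values. The damping $\theta$ makes this unnecessary. In the second case the update decreases $\|p-U\|^2$ by a large multiple of $\gamma^2$. In the first case it increases this potential by only $O(\gamma^2)$. Curvature also changes the potential by $O(\gamma^2)$ per iteration.

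The first case occurs at most $O(\zeta/\gamma^2)$ times, and hence so does the second. The argument works until the gap reaches $\mathcal E(\gamma)$.

## 3 Reductions

Under strong g-convexity, restarts give a linear rate if their length is tuned to $\kappa$. The usual tests for a guess of $\kappa$ need function values or gradient norms. We use the distance travelled instead.

> **Algorithm 2: Restarts without constants**
>
> **Input:** $x_0$, $R$. Put $r_0=R$ and $r_j=2^{-j-1}R$ for $j\ge1$. Let $C_1$ be a large absolute constant.
>
> **For** guesses $\hat\kappa=\zeta,4\zeta,16\zeta,\dots$, set $z_0=x_0$, and for $j=0,1,\dots$:
>
> 1. Let $z_{j+1}$ be the result of $\lceil C_1\sqrt{\hat\kappa\max\{1,r_j\}}\,\rceil$ iterations of Algorithm 1 with center $z_j$ and radius $r_j$.
> 2. If $j\ge1$ and $d(z_j,z_{j+1})>r_j/2$, reject the guess and pass to the next one.
>
> At any time, the output is the best point $z_j$ computed so far.

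**Theorem 4 (Strongly g-convex acceleration).** *On the hyperbolic space or the sphere, let $f$ be $L$-smooth and $\mu$-strongly g-convex, with minimizer $x^*\in\bar B(x_0,R)$. For every $\varepsilon\le\mu R^2/2$, Algorithm 2 holds an $\varepsilon$-minimizer after*
$$O\big(\sqrt{\zeta\kappa}+\sqrt\kappa\log(\mu R^2/\varepsilon)\big)$$
*direction queries and comparisons, all in $\mathcal B$.*

The second reduction replaces each direction query by $n+1$ comparisons. Suppose $\omega(s)=Ls^\nu$, where $\nu\in(0,1]$ is known and $L$ is not. In Stage$(\gamma)$, put $\alpha=s(\gamma^3n^{-3/2})^{1/\nu}$. Call $v\in T_x\mathcal M$ *ascending* if $f(\mathrm{Exp}_x(\alpha v))\ge f(x)$.

In Step 3, draw a uniformly random orthonormal basis $\xi_1,\dots,\xi_n$ of $T_x\mathcal M$ and an independent uniform $\lambda\in[0,1]$. Then use
$$h=\frac1{\sqrt n}\sum_{i=1}^n\pm\xi_i,\qquad\theta=\mathbf 1\{\lambda p+\eta h\text{ is ascending}\}, \tag{5}$$
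where the sign of $\xi_i$ is $+$ exactly when $\xi_i$ is ascending.

**Theorem 5 (Acceleration from comparisons).** *With the rule (5), $N$ iterations of Algorithm 1 use at most $(n+3)N$ comparisons, all in $\mathcal B$, and no other access to $f$. The conclusions of Theorem 2 hold in expectation.*

## 4 Conclusion

Level sets and their order carry enough information for global acceleration in hyperbolic and spherical spaces. In the hyperbolic space, one method that uses only this information is optimal for every modulus of smoothness.

Our methods still need $R$, and we have not optimized the absolute constants, which are large. We do not claim optimality on the sphere. For comparisons alone, Remark 10 shows that the factor $n$ is necessary for well-conditioned problems. We do not prove that it must multiply the whole accelerated rate.

## References

[CB22] C. Criscitiello, N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. COLT 2022.

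[CB23] C. Criscitiello, N. Boumal. Curvature and complexity: Better lower bounds for geodesically convex optimization. COLT 2023.

[Cri26] C. Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815.

[DBW12] J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. SIAM J. Optim., 2012.

[GN15] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity, 2015.

[Han26] A. Han. The blessing and curse of curvature in higher-order optimization: Horospherical versus geodesic convexity. arXiv:2608.06719.

[HM21] L. Hamilton, A. Moitra. No-go theorem for acceleration in the hyperbolic plane. arXiv:2101.05657.

[JNR12] K. Jamieson, R. Nowak, B. Recht. Query complexity of derivative-free optimization. NeurIPS 2012.

[KY22] J. Kim, I. Yang. Accelerated gradient methods for geodesically convex optimization: Tractable algorithms and convergence analysis. ICML 2022.

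[Lan15] G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math. Program., 2015.

[LGK24] A. Lobanov, A. Gasnikov, A. Krasnov. Acceleration exists! Optimization problems when oracle can only compare objective function values. NeurIPS 2024.

[Mar22] D. Martínez-Rubio. Global Riemannian acceleration in hyperbolic and spherical spaces. ALT 2022. The rates quoted are from arXiv:2012.03618v5.

[MP23] D. Martínez-Rubio, S. Pokutta. Accelerated Riemannian optimization: Handling constraints with a prox to bound geometric penalties. COLT 2023.

[MRCP23] D. Martínez-Rubio, C. Roux, C. Criscitiello, S. Pokutta. Accelerated methods for Riemannian min-max optimization ensuring bounded geometric penalties. arXiv:2305.16186.

[Nes83] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Math. Dokl., 1983.

[Nes13] Y. Nesterov. Gradient methods for minimizing composite functions. Math. Program., 2013.

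[Nes15] Y. Nesterov. Universal gradient methods for convex optimization problems. Math. Program., 2015.

[Nov62] A. Novikoff. On convergence proofs on perceptrons. Symp. Math. Theory of Automata, 1962.

[NY83] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[Ora23] F. Orabona. Normalized gradients for all. Preprint, 2023.

[SKM21] A. Saha, T. Koren, Y. Mansour. Dueling convex optimization. ICML 2021.

[VBP+21] S. Vargaftik et al. DRIVE: One-bit distributed mean estimation. NeurIPS 2021.

[WS16] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS 2016.

[WZZ+26] W. Wu et al. Geodesically convex optimization in hyperbolic space: Matching lower bounds. arXiv:2610.12184.

[Zho26] D. Zhou. Region-preserving accelerated gradient methods for geodesically convex optimization. arXiv:2610.41331.

[ZL24] C. Zhang, T. Li. Comparisons are all you need for optimizing smooth functions. Preprint, 2024.

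[ZS16] H. Zhang, S. Sra. First-order methods for geodesically convex optimization. COLT 2016.

## A Acceleration. Proof of Theorem 2

Fix $u\in\bar B(x_0,R)$ and define $U(x)=\mathrm{Log}_x(u)/(3R)$ on $\mathcal B$. We use the Hessian comparison theorem. At distance $r$ from $u$, the Hessian of $\frac12d(\cdot,u)^2$ has eigenvalues in $[1,r\coth r]$ in the Hadamard case, and in $[r\cot r,1]$ on the sphere. Since $r\le3R$, its norm is at most $4\zeta$ in both cases. Therefore
$$\|U\|\le1,\qquad\|\nabla U\|\le2/\rho\qquad\text{on }\mathcal B. \tag{6}$$

Consider one run of Stage$(\gamma)$. Let $\Delta$ and $\Delta'$ be the values of $[f(y)-f(u)]_+$ at its start and at its end. Put $\sigma=\Delta/(192R)$. If $\Delta\ge10^6\,\mathcal E(\gamma)$, then
$$\eta\,\omega(s)\le900\,\mathcal E(\gamma)/R\le\sigma/4 . \tag{7}$$

Call a point *good* if its value is at most $f(u)+\Delta/64$. An iteration is *active* if its starting point $y$ is not good and, when the iteration is regular, $x$ is not good either. Active iterations form an initial segment of the stage. Whether an iteration is active is determined before $h$ is chosen. An iteration is *productive* if it decreases $f(y)$ by at least $\ell\sigma/4$.

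In an active regular iteration, let $g$ be the subgradient at $x$. It is nonzero because $f(x)>f(u)$. With $p$ as it is after Step 1, define
$$\hat g=g/\|g\|,\qquad D=-\langle\hat g,p\rangle,\qquad b=-\langle\hat g,U(x)\rangle,\qquad k=\langle\hat g,h\rangle .$$
Convexity between $x$ and $u$ gives
$$b\|g\|\ge\frac{f(x)-f(u)}{3R}\ge\sigma. \tag{8}$$
In particular $0<b\le1$ and $\|g\|\ge\sigma$.

To prepare for Theorem 5, we allow $(h,\theta)$ to be random. Expectations within an iteration are conditional on the past. Call the pair *admissible* if $\|h\|=1$, $\theta\in[0,1]$, $k>0$, $\mathbb Ek^2\ge1/3$, and
$$\mathbb E[\theta h\mid k]=\bar\theta k\hat g,\qquad\text{where}\quad\bar\theta=\frac{\eta k}{\max\{\eta k,D\}} .$$
The deterministic pair of Algorithm 1 is admissible, with $k=1$.

**Lemma 6.** *Assume (7), and consider an active regular iteration with an admissible pair. Let $P$ be the probability that it is productive, and let*
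$$I=\|p-\gamma\theta h-U(x)\|^2-\|p-U(x)\|^2 .$$
*Then $\mathbb EI\le(-19+120P)\gamma^2$.*

*Proof.* Expanding the square gives
$$\mathbb E[I\mid k]\le\gamma^2-2\gamma k\,\bar\theta\,(b-D).$$
Let $E$ be the event $D+\eta k\ge b/2$.

Since $\mathrm{Log}_xy=-\ell p$, convexity gives $f(y)\ge f(x)+\ell D\|g\|$. Smoothness gives $f(\mathrm{Exp}_x(-sh))\le f(x)-sk\|g\|+s\,\omega(s)$. So the iteration decreases $f(y)$ by at least
$$\ell\big(\|g\|(D+\eta k)-\eta\,\omega(s)\big).$$
On $E$ this is at least $\ell\sigma/4$, by (7) and (8). Hence $\Pr(E)\le P$.

We always have $\bar\theta(b-D)\ge-\bar\theta[D]_+\ge-\eta k$. Outside $E$ we have $b-D\ge\eta k$. We also have $b\ge2D$ there, so $b-D\ge D$. Thus $\bar\theta(b-D)\ge\eta k$ outside $E$. Using $k\le1$ and $\eta=30\gamma$,
$$\mathbb EI\le\gamma^2-2\gamma\eta\,\mathbb Ek^2+4\gamma\eta\Pr(E)\le(1-20+120P)\gamma^2.\qquad\blacksquare$$

The next lemma assumes slightly less than Lemma 6 provides.

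**Lemma 7.** *Suppose that, whenever (7) holds, every active regular iteration satisfies*
$$\mathbb EI\le(-18+120P)\gamma^2. \tag{9}$$
*Then $\mathbb E\Delta'\le\Delta/32+10^6\,\mathcal E(\gamma)$.*

*Proof.* Since $\Delta'\le\Delta$, we may assume $\Delta\ge10^6\,\mathcal E(\gamma)$, so that (7) holds. We follow the potential $\|p-U\|^2$, with $U$ evaluated at the base point of $p$. It is at most $1$ initially.

An iteration contains two transports, each over a distance at most $\ell$. By (6), each changes $p-U$ by at most $2\gamma^2$. As $\|p-U\|\le2$, together they add at most $16\gamma^2$ to the potential. The projection $\Pi$ does not increase it.

In a boundary iteration, convexity of $d(x_0,\cdot)$ at $x$ gives
$$\ell\langle h,p\rangle\ge d(x_0,x)-d(x_0,y)\ge-s,\qquad 3R\langle h,U(x)\rangle\le R-d(x_0,x)\le-R/2+s .$$
Hence $\langle h,p-U(x)\rangle\ge1/6-\eta-s/(3R)\ge1/8$. The update then changes the potential by at most $\gamma^2-\gamma/4\le-18\gamma^2$.

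So every active iteration changes the potential by at most $(-2+120P)\gamma^2$ in expectation. Each active iteration starts with $f(y)>f(u)$. The number of productive active iterations is therefore at most
$$1+\frac{4\Delta}{\ell\sigma}\le\frac{769\,\zeta}{\gamma^2}.$$
Let $A$ be the number of active iterations. Summing the expected changes and using that the potential is nonnegative, we get
$$2\gamma^2\,\mathbb EA\le1+120\cdot769\,\zeta,\qquad\text{so}\qquad\mathbb EA\le2^{16}\zeta/\gamma^2 .$$
By Markov's inequality, all iterations of the stage are active with probability at most $1/64$. Otherwise the final $y$ is good. Thus $\mathbb E\Delta'\le\Delta/64+\Delta/64$. $\blacksquare$

We also need a bound on the initial gap. For $L$-smooth functions, see [CB23, Proposition 13] for a similar statement.

**Lemma 8.** *On $\mathbb H^n$ with $R\ge1$, every subgradient $g$ at a point $x\in\bar B(x_0,R)$ satisfies $\|g\|\le10\,\omega(1)$.*

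*Proof.* Suppose $g\ne0$. Take a unit vector $e\perp\hat g$ and put $y_\pm=\mathrm{Exp}_x((-\hat g\pm e)/\sqrt2)\in\mathcal B$. By the formula for hyperbolic right triangles, the midpoint of $y_+$ and $y_-$ is $\mathrm{Exp}_x(-t\hat g)$ with $\tanh t=\tanh(1)/\sqrt2$. This gives $t<0.603$. By convexity and (1),
$$f(x)-t\|g\|\le\tfrac12\big(f(y_+)+f(y_-)\big)\le f(x)-\|g\|/\sqrt2+\omega(1).$$
The claim follows since $1/\sqrt2-t>0.1$. $\blacksquare$

**Proof of Theorem 2.** We keep the expectations, although they are trivial for direction queries. Put $\Delta_0=[f(x_0)-f(u)]_+$. Epoch $J$ starts with a gap of at most $\Delta_0$. By Lemmas 6 and 7 and by (2), it ends with an expected gap of at most
$$32^{-4^J}\Delta_0+C\sum_{j=0}^J32^{j-J}\mathcal E(\gamma_j)\le32^{-4^J}\Delta_0+2C\,\mathcal E(\gamma_J).$$

Epoch $J$ has $O(\zeta4^J)$ iterations. So if $J$ is the last epoch completed by iteration $N$, then $N\le C\zeta4^J$, and (3) follows from (2). If no epoch is complete, then $N\le C\zeta$, and (3) follows from monotonicity.

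Now take $u=x^*$. By (2), $\mathcal E(\sqrt{\zeta/N})\ge R\,\omega(\rho)(\zeta/N)^2$. Applying (1) at $x^*$ gives
$$\Delta_0\le R\,\omega(R)\le\zeta R\,\omega(\rho).$$
Hence the first term of (3) dominates the second when $\zeta=1$, which includes the sphere, and when $N\ge C\zeta\log(2\zeta)$. On $\mathbb H^n$ with $R\ge1$, Lemma 8 gives $\Delta_0\le10R\,\omega(\rho)$, so the first term dominates for all $N\ge\zeta$. $\blacksquare$

## B Reductions. Proofs of the results in Section 3

**Proof of Theorem 4.** Fix a guess $\hat\kappa$ and put $t=\kappa/\hat\kappa$. Write $B_j=\bar B(z_j,r_j)$ and
$$e_j=\big[f(z_{j+1})-\min_{B_j}f\big]_+ .$$
Since $d(x_0,z_1)\le3R/2$, we have $\bar B(z_1,2r_1)\subset\mathcal B$. If the test at some $j\ge1$ is passed, then $B_{j+1}\subset B_j$, and the same inclusion holds for the doubled balls. So every call of Algorithm 1 works inside $\mathcal B$.

*Accuracy of the calls.* We claim that
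$$e_j\le Lr_j^2/\hat\kappa=t\mu r_j^2 . \tag{10}$$
For $j=0$ this is (4), for $C_1$ large. For $j\ge1$, the initial gap of call $j$ relative to $B_j$ is at most $e_{j-1}$. When $j=1$ this holds because $x^*\in B_0$, and otherwise because $B_j\subset B_{j-1}$. Since $\hat\kappa\ge\zeta$, the call has at least $C_1\max\{1,r_j\}$ iterations. So (3) gives, for $C_1$ large,
$$e_j\le\frac{Lr_j^2}{2\hat\kappa}+\frac{e_{j-1}}{32}.$$
As $r_{j-1}\le4r_j$, (10) follows by induction.

*A large guess is never rejected.* Suppose $t\le1/512$. If $x^*\in B_j$, then (10) and strong convexity give
$$d(z_{j+1},x^*)\le\sqrt{2t}\,r_j\le r_j/16\le r_{j+1}/4 .$$
By induction this holds for all $j$. Hence $d(z_j,z_{j+1})\le r_j/4+r_j/16<r_j/2$ for all $j\ge1$.

*A passed test gives accuracy.* Let the guess be arbitrary, and suppose the test at $j\ge1$ is passed. Put $G=f(z_{j+1})-f(x^*)$ and $r=d(z_{j+1},x^*)$. If $r\le r_j/2$, then $x^*\in B_j$ and $G\le e_j$. Otherwise, the point at distance $r_j/2$ from $z_{j+1}$ towards $x^*$ lies in $B_j$, and convexity gives $Gr_j/(2r)\le e_j$. Since $r\le\sqrt{2G/\mu}$, in both cases
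$$G\le\mu r_j^2\max\{t,8t^2\}.$$

*Total cost.* Within $O(\log(\mu R^2/\varepsilon)+\log(2+t))$ calls, each guess is either rejected or yields an $\varepsilon$-minimizer. These calls cost
$$O\Big(\sqrt{\hat\kappa}\,\big(\sqrt\zeta+\log(\mu R^2/\varepsilon)+\log(2+\kappa/\hat\kappa)\big)\Big).$$
All guesses that are tried satisfy $\hat\kappa\le\max\{\zeta,2048\kappa\}$.

Finally, $\zeta\le5\kappa$. This is clear if $R\le1$. Otherwise take $x\in\bar B(x_0,R)$ with $d(x,x^*)\ge R$, and note that $\mu R\le\|\nabla f(x)\|\le5L$ by Lemma 8. Summing the costs over the geometric sequence of guesses proves the theorem. $\blacksquare$

**Proof of Theorem 5.** A regular iteration uses $n+1$ comparisons in (5) and two more to update $y$. The new points are within $2\alpha\le2s$ of $x$, so they lie in $\mathcal B$. By the proof of Theorem 2, it suffices to verify (9) under (7).

*The ideal pair.* First replace "$v$ is ascending" in (5) by "$\langle g,v\rangle\ge0$". Then
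$$k=n^{-1/2}\sum_i|\langle\hat g,\xi_i\rangle|\ge n^{-1/2}.$$
The variable $Z=\langle\hat g,\xi_1\rangle$ has $\mathbb EZ^2=1/n$ and $\mathbb EZ^4\le3/n^2$. By Hölder's inequality,
$$\mathbb Ek^2\ge n(\mathbb E|Z|)^2\ge n\,\frac{(\mathbb EZ^2)^3}{\mathbb EZ^4}\ge\frac13 .$$
The law of $h$ is invariant under orthogonal maps fixing $\hat g$, so $\mathbb E[h\mid k]=k\hat g$. Also $\theta=\mathbf 1\{\lambda D\le\eta k\}$, so $\mathbb E[\theta\mid h]=\bar\theta$. The ideal pair is therefore admissible.

*The actual pair.* Let $\|v\|\le2$. By (1), the actual and ideal tests agree on $v$ unless $|\langle g,v\rangle|\le4\omega(\alpha)$. By (7) and (8), $\|g\|\ge120\gamma\,\omega(s)$. So a disagreement requires
$$|\langle\hat g,v\rangle|\le\epsilon_0:=\gamma^2n^{-3/2}/30 .$$
For $v=\xi_i$, which is uniform on the sphere, this has probability at most $\sqrt n\,\epsilon_0$.

For $v=\lambda p+\eta h$, with $h$ ideal, the condition is $|\eta k-\lambda D|\le\epsilon_0$. Since $\epsilon_0\le\eta k/2$, it forces $D\ge\eta k/2$. Its probability given $h$ is then at most $2\epsilon_0/D\le4\sqrt n\,\epsilon_0/\eta$. The two pairs therefore differ with probability at most
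$$n^{3/2}\epsilon_0+4\sqrt n\,\epsilon_0/\eta\le\gamma/30 .$$

For either pair, $|I|\le5\gamma$. Passing from the ideal pair to the actual one thus changes $\mathbb EI$ by at most $\gamma^2/3$, and $P$ by at most $\gamma/30$. Since $1/3+4\gamma<1$, Lemma 6 gives (9). $\blacksquare$

**Remark 9.** The two reductions can be combined. After enlarging $C_1$, Markov's inequality shows that a call using (5) satisfies (10) with probability at least $1/2$, provided the previous call did. Repeat the $i$-th call $\lceil\log_2(20i^2)\rceil$ times and keep the best result. Then (10) holds for all calls with probability at least $0.9$. The number of calls is polylogarithmic in $\kappa$ and $\mu R^2/\varepsilon$. So the bound of Theorem 4 is multiplied by $n$ and by a doubly logarithmic factor.

**Remark 10.** On $\mathbb H^n$ with $R$ large, a maximal $R/2$-separated set $P\subset\bar B(x_0,R)$ has at least $e^{(n-1)R/2}$ points, by comparing volumes. The functions $\frac12d(\cdot,u)^2$ with $u\in P$ are $4\zeta$-smooth, and no point has error below $R^2/32$ for two of them. An algorithm making $q$ comparisons therefore reaches such an error, for a uniformly random $u$, with probability at most $2^q/|P|$. So $\Omega(n\zeta)$ comparisons are necessary, which matches Theorem 5 for these parameters.

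## C Hardness. Proof of Theorem 3

The auxiliary letters in this appendix are independent of those used above. We first construct a smooth version of the maximum norm.

**Lemma 11.** *For every integer $m\ge1$, in any dimension, there is a norm $\mathcal N$ that is $C^\infty$ away from $0$, is nondecreasing in each $|a_k|$, and satisfies*
$$\|a\|_\infty\le\mathcal N(a)\le e^{1/(4m)}\|a\|_\infty,\qquad 0\le D^2\mathcal N(a)[v,v]\le\frac{Cm\|v\|_2^2}{\mathcal N(a)} .$$
*Near $a$, it does not depend on the coordinates with $e^{1/(4m)}|a_k|<\|a\|_\infty$, and these can be set to zero.*

*Proof.* Let $\xi_k$ be independent variables in $[0,1]$ with a fixed $C^\infty$ distribution function $H$. Define
$$\mathcal N(a)=\mathbb E\max_ke^{\xi_k/(4m)}|a_k| .$$
Only the smoothness and the upper bound on the Hessian need an argument. We have
$$\mathcal N(a)=\int_0^\infty\Big(1-\prod_kh_r(a_k)\Big)dr,\qquad h_r(z)=H\big(4m\log(r/|z|)\big),\quad h_r(0)=1 .$$

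By homogeneity, assume $\|a\|_\infty=1$. Near $a$, the integrand varies only for $r\in[1/2,2]$. For these $r$, the function $h_r$ is smooth with $|h_r''|\le Cm^2$, so we can differentiate under the integral. Since $1-h_r\ge0$, we also have $(h_r')^2\le Cm^2(1-h_r)$.

Put $\Sigma=\sum_k(1-h_r(a_k))$. The product with any two factors omitted is at most $e^{2-\Sigma}$. So for a unit vector $v$, the second derivative of the product is bounded in absolute value by
$$\sum_k|h_r''(a_k)|v_k^2+e^{2-\Sigma}\Big(\sum_k|h_r'(a_k)v_k|\Big)^2\le Cm^2\big(1+\Sigma e^{-\Sigma}\big)\le Cm^2 .$$
It vanishes unless $r\in[1,e^{1/(4m)}]$, an interval of length at most $1/m$. $\blacksquare$

We write points of $\mathbb H^n$ as $(y,t)\in\mathbb R^{n-1}\times\mathbb R$, with metric $e^{2t}|dy|^2+dt^2$ and $x_0=(0,0)$. Dots denote derivatives along a unit-speed geodesic. With $v=e^t\dot y$ and $w=\dot t$,
$$|v|^2+w^2=1,\qquad\ddot t=|v|^2,\qquad\ddot y=-2w\dot y . \tag{11}$$

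### C.1 The hard function

Assume first that $R\ge R_0$, a large absolute constant. Put
$$T=\lfloor R\rfloor-1,\qquad m=\lceil2(N+1)/T\rceil,\qquad M=mT .$$
For orthonormal vectors $e_1,\dots,e_M\in\mathbb R^{n-1}$, define
$$y_k=\sqrt m\,\langle y,e_k\rangle,\qquad b_k=e^{-k/m},\qquad y^*=\frac1{\sqrt m}\sum_kb_ke_k .$$
Note that $|y^*|\le1$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Let
$$\tau=\log\mathcal N\big(e^{-T-3},\,y_1-b_1,\dots,y_M-b_M\big),\qquad S=e^{t+\tau},$$
$$z(\tau)=\frac1{\sqrt m}\sum_k\chi(\tau+k/m)\,b_ke_k,\qquad B=\log\Big(1+e^{2t}\big(|y-z(\tau)|^2+e^{2\tau}\big)\Big).$$
Thus $e^\tau$ measures how well $y$ approximates $y^*$. The center $z(\tau)$ involves only those $e_k$ with which $y$ is already correlated.

Finally, put $\Lambda=4\sqrt m$, and define $\Phi$ by $\Phi(0)=0$ and
$$\Phi'(S)=\beta V,\qquad\beta=\frac S{1+S},\qquad V=\big(1+S^2/\Lambda^2\big)^{-1/2}.$$
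For an absolute constant $A$ chosen below, the unscaled hard function is
$$F=\phi(t)+B+A\,\Phi(S),\qquad\phi(t)=\tfrac12\sqrt{T^2+(t-T)^2}.$$

**Lemma 12.** *For a suitable $A$, along every unit-speed geodesic, $|\dot F|\le C\sqrt m$ and $0\le\ddot F\le Cm^2$.*

*Proof.* Put $a=\dot\tau$. By Lemma 11 and (11),
$$|a|\le\frac{\Lambda|v|}{2S},\qquad\ddot\tau=Q-2wa-a^2,\qquad\text{with }0\le Q\le\frac{Cm^2}{S^2} .$$
Here $Q$ is the contribution of $D^2\mathcal N$. It follows that $\dot S=S(w+a)$ and $\ddot S=S(1+Q)$.

*The term $\Phi(S)$.* Differentiating twice gives
$$\ddot\Phi=V\beta^2(w+a)^2+\beta SV\Big(1+Q-\frac{\dot S^2}{\Lambda^2+S^2}\Big). \tag{12}$$
We have $|\dot S|\le S|w|+\Lambda|v|/2$. By Cauchy–Schwarz,
$$\frac{\dot S^2}{\Lambda^2+S^2}\le\frac{S^2w^2}{S^2+\Lambda^2/2}+\frac{|v|^2}2\le1-\frac{|v|^2+V^2w^2}2 .$$
Also $\beta SV\ge\beta^2$, because $(1+S)V\ge1$. Hence
$$\ddot\Phi\ge\tfrac12\beta^2G,\qquad G:=V(w+a)^2+Q+|v|^2+V^2w^2 .$$
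If $S\le\Lambda$, then $V^2\ge1/2$. If $S>\Lambda$, then $|a|\le V|v|$. In both cases $a^2+|wa|\le CG$, so
$$\beta^2\big(Q+a^2+|wa|\big)\le C\,\ddot\Phi . \tag{13}$$
For upper bounds, use $\beta SV\le\min\{S^2,S,\Lambda\}$ and $\beta|a|\le\Lambda/2$. These give $|\dot\Phi|=\beta SV|w+a|\le C\sqrt m$ and, by (12), $\ddot\Phi\le Cm^2$.

*The term $B$.* Regard $B$ as a function of $(y,t,\tau)$. A prime will denote a derivative along the geodesic with $\tau$ held fixed, and a subscript $\tau$ a partial derivative. The distance formula of the half-space model gives
$$B=t+\tau+\log2+\log\cosh d\big((y,t),(z(\tau),-\tau)\big).$$
The function $\log\cosh$ of the distance to a fixed point is $1$-Lipschitz, with second derivative in $[0,1]$. So $|B'|\le2$ and $|v|^2\le B''\le2$.

At most $m$ indices contribute to $z_\tau$ and $z_{\tau\tau}$, namely those with $-2<\tau+k/m<-1$. For these indices, $b_k\le e^{\tau+2}$ and $|y_k-b_k|\le e^\tau$. Therefore
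$$|z_\tau|^2,\quad|\langle y-z,z_\tau\rangle|,\quad|\langle y-z,z_{\tau\tau}\rangle|\ \le\ Ce^{2\tau}.$$
For $W=e^B\ge1+S^2$, this yields
$$|W_\tau|,\,|W_{\tau\tau}|\le CS^2,\qquad|W_\tau'|\le C\big(S^2|w|+S|v|\big),\qquad|W'|\le2W\big(|w|+|v|\big).$$
Consequently $|B_\tau|,|B_{\tau\tau}|\le C\beta^2$ and $|B_\tau'|\le C(\beta^2|w|+\beta|v|)$.

It follows that $|\dot B|=|B'+B_\tau a|\le C\sqrt m$. Moreover, by Young's inequality and (13),
$$|\ddot B-B''|=\big|2B_\tau'a+B_{\tau\tau}a^2+B_\tau\ddot\tau\big|\le\tfrac14|v|^2+C\beta^2\big(Q+a^2+|wa|\big)\le\tfrac14|v|^2+A\ddot\Phi$$
for an absolute constant $A$, which we now fix.

*The sum.* The function $\phi$ has slope in $[-1/2,1/2]$ and second derivative in $[0,1]$. By (11), the second derivative of $\phi(t)$ along the geodesic lies in $[-|v|^2/2,\,1]$. Adding the three terms gives
$$\tfrac14|v|^2\le\ddot F\le4+2A\ddot\Phi\le Cm^2 .$$
The bound on $\dot F$ follows from those on $\dot\Phi$ and $\dot B$. $\blacksquare$

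Let $F_k$ be defined like $F$, but with the entries of index greater than $k$ set to zero in $\mathcal N$ and in $z$. It depends only on $e_1,\dots,e_k$. Say that a point is *$k$-blind* if $|y_j|\le b_j/(8m)$ for all $j\ge k$.

**Lemma 13.** *The function $F$ has a minimizer in $\bar B(x_0,R)$. Near a $k$-blind point, $F=F_k$. At an $(N+1)$-blind point, $F-\min F\ge cR$.*

*Proof.* The function $\tau$ is smallest at $y^*$. There $\tau\le-T-2$, so $z(\tau)=y^*$. Since $B\ge\log(1+S^2)$, with equality at $y^*$, the point $y^*$ minimizes $F(\cdot,t)$ for every $t$.

The function $F(y^*,t)$ increases for $t\ge T$, is at most $T/2+C$ at $t=T$, and is at least $T/\sqrt2$ for $t\le0$. For $R_0$ large, it is therefore minimized at some $t^*\in[0,T]$. The point $(y^*,t^*)$ is within distance $1+T\le R$ of $x_0$.

At a $k$-blind point,
$$|y_k-b_k|\ge b_ke^{-1/(4m)},\qquad|y_j-b_j|\le b_ke^{-7/(8m)}\quad\text{for }j>k .$$
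By Lemma 11, the entries $j>k$ can be removed from $\mathcal N$ near this point. Also $\tau\ge-k/m-1/4$, so $\chi(\tau+j/m)$ vanishes nearby for all $j>k$. Hence $F=F_k$ near the point.

If $k=N+1\le M/2$, then $\tau\ge-T/2-1$. Since $B\ge2[t+\tau]_+$,
$$F\ge\phi(t)+2[t-T/2-1]_+\ge\phi(T/2+1)\ge\frac{\sqrt5}4T-\frac12 .$$
For $R_0$ large, this exceeds $T/2+C$ by at least $T/20$. $\blacksquare$

### C.2 Bounded radius

For $R<R_0$ a simpler function suffices. Take $M=m=N+1$ and $\vartheta=Re^{-2R_0}/20$, and put
$$F=\mathcal N(\vartheta,X),\qquad X_k=e^t(y_k-Rb_k).$$
Call a point of $\mathcal B$ $k$-blind if $|y_j|\le Rb_j/(8m)$ for all $j\ge k$.

The function $F$ is minimized at $(Ry^*,0)\in\bar B(x_0,R)$, with value at most $2\vartheta$. At a $k$-blind point, $F\ge|X_k|\ge6\vartheta$, and $F=F_k$ nearby as before. So Lemma 13 holds.

By (11), $\ddot X=X$. Hence
$$\ddot F=D^2\mathcal N\big[(0,\dot X),(0,\dot X)\big]+D\mathcal N\big[(0,X)\big],$$
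and both terms are nonnegative. On $\mathcal B$ we have $\|X\|_\infty,\|\dot X\|_\infty\le C\sqrt m$. The vector $(0,\dot X)$ differs from $w(\vartheta,X)$ by a vector of Euclidean norm at most $C\sqrt m$. By homogeneity, $(\vartheta,X)$ lies in the kernel of $D^2\mathcal N$. Lemma 11 and $F\ge\vartheta$ then give $|\dot F|\le C\sqrt m$ and $\ddot F\le Cm^2/R$.

### C.3 Conclusion of the proof

In both cases, $m$ is within a constant factor of $N/\zeta$, Lemma 13 holds, and on $\mathcal B$
$$|\dot F|\le C\sqrt m,\qquad0\le\ddot F\le Cm^2/\rho .$$
Put $s_0=\rho m^{-3/2}$. The first-order Taylor remainder of $F$ at distance $s$ is at most $C_2\sqrt m\,s\min\{1,s/s_0\}$, for an absolute constant $C_2$. Every modulus satisfies $\omega(s)\ge\omega(s_0)\min\{1,s/s_0\}$. Therefore
$$f=\frac{\omega(s_0)}{C_2\sqrt m}\,F$$
is g-convex and $\omega$-smooth. By Lemma 13 and (2), its error at any $(N+1)$-blind point is at least $c\,\mathcal E(\sqrt{\zeta/N})$.

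It remains to hide the vectors $e_k$. Draw them as a uniformly random orthonormal family, and fix the random seed of the algorithm. Consider an auxiliary run in which the $k$-th query is answered using $F_k$, with the same scaling. If the algorithm is undefined on these answers, let it query $x_0$. Treat the output as query $N+1$.

In this run, the $k$-th query depends only on $e_1,\dots,e_{k-1}$. Given these vectors, each $e_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $n-M$. Points of $\mathcal B$ satisfy $|y|\le e^{2R}$. So the $k$-th query has
$$\mathbb E\,y_j^2\le\frac{m\,e^{4R}}{n-M}\qquad\text{for all }j\ge k .$$

For $n$ large, Markov's inequality and a union bound show that, with probability at least $3/4$, the $k$-th query is $k$-blind for every $k\le N+1$. On this event, Lemma 13 and induction show that the auxiliary run coincides with the run on $f$. In particular, the output is $(N+1)$-blind. Averaging over the seed and then fixing a suitable family $e_1,\dots,e_M$ proves the theorem. $\blacksquare$
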